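\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\NCS}{\textup{\textsc{Neural-Circuit-Simulation}}}

\title{The PSPACE-hardness of neural circuits with two junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about a recurrent neural circuit is whether its output neuron is ever stimulated. Sharma and Srivastava proved that this question is PSPACE-complete for synchronous threshold circuits of degree at most $6$ with weights of absolute value at most $2$. Their circuits have a growing number of cycles and of \emph{junctions}, that is, neurons with more than one input.

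We prove that two junctions, with four inputs and two inputs respectively, already give PSPACE-completeness. This is optimal unless $\mathrm P=\mathrm{PSPACE}$: the problem is in P for threshold circuits with two junctions of at most three inputs each, or with one junction of any fixed in-degree. The problem is also PSPACE-complete for outerplanar circuits of degree at most $3$ with weights $\pm1$, four directed cycles and four two-input junctions. Together, these results determine the complexity for every pair of fixed bounds on the number of junctions and their in-degree, except for three junctions of in-degree two.

Our hard circuits are spontaneously active, as the model permits. One more input connection makes their response depend on the initial stimulus.
\end{abstract}

\section{Introduction}

\subsection{Background}

Experimenters study a neural circuit by silencing some of its neurons and observing whether a behavior survives. Ramaswamy~\cite{Ram} formalized several computational problems arising from this approach, such as finding a smallest set of neurons that sustains the behavior, and proved them NP-hard. Sharma and Srivastava~\cite{SS} showed that it is PSPACE-complete merely to decide whether the intact circuit ever stimulates its output. They called this problem \NCS. Their theorem holds for threshold neurons with at most six connections and weights of absolute value at most two.

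Their reduction evaluates a quantified formula, with separate feedback loops and gates for its variables and clauses. It is natural to ask how much of this structure is needed. A neuron with one input can do no more than delay a signal and possibly invert it. Signals interact only at neurons with two or more inputs, which we call \emph{junctions}. We ask how many junctions, and how many inputs to each, make simulation hard.

\subsection{Our contributions}

Let $\mathcal C(k,d)$ be the class of threshold neural circuits with at most $k$ junctions, each of in-degree at most $d$.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $d\ge2$ with $(k,d)\ne(3,2)$. On $\mathcal C(k,d)$, \NCS{} is PSPACE-complete if $k\ge2$ and $k+d\ge6$, and is in P otherwise.
\end{theorem}

In particular, with two junctions the complexity jumps from P to PSPACE-complete between in-degrees three and four. We leave the pair $(3,2)$ open. The hard instances also improve both numerical bounds of~\cite{SS}.

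\begin{theorem}\label{thm:degree}
\NCS{} is PSPACE-complete on outerplanar circuits of maximum degree $3$ with four junctions, four directed cycles, weights in $\{-1,1\}$ and threshold potentials in $\{0,1\}$. It is in P on threshold circuits of maximum degree $2$.
\end{theorem}

The hardness proof runs an entire computation through one neuron with three inhibitory feedback loops, enabled at prescribed times by a clock. The polynomial-time result takes more work. Its core is that a threshold neuron with three loops and no clock, or with two loops and a clock, has polynomial transient and period on each class of a suitable partition of time into arithmetic progressions.

The model of~\cite{SS} allows neurons to become active without a stimulus. Our basic constructions are started by their own inverters, and leave the input neuron isolated. One may instead require that the output stay silent when the input is silenced. For two junctions, the jump then occurs between in-degrees four and five, and at maximum degree $3$ five junctions suffice for hardness (Remarks~\ref{rem:hard} and~\ref{rem:easy}).

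We prove hardness in Section~\ref{sec:hard} and tractability in Section~\ref{sec:easy}. Section~\ref{sec:cor} gives the consequences for degenerate circuits and vital sets.

\subsection{Related work}

Barrett et al.~\cite{Bar} proved PSPACE-completeness of reachability for discrete dynamical systems of bounded degree and treewidth. Eiben et al.~\cite{Eib} obtained treewidth $2$ and in-degree $3$, with local functions that need not be threshold functions. In these constructions the number of junctions grows with the input.

The closest hardness result is due to Parfenov and Vyalyi~\cite{PV}. They show that, for one fixed Boolean function $F$, evaluating $x(t)=F(x(t-a_1),\dots,x(t-a_r))$ is PSPACE-complete when the delays are given in unary. Thus a constant amount of logic with long delays was known to be hard. Their $F$ encodes a Turing machine, has a large unspecified arity, and is not required to be a threshold function. Like them, we write successive configurations as blocks of one sequence and use delays close to the block length. Magen, Joshi and Vardi~\cite{MJV} simulate threshold circuits by one autoregressive neuron whose number of weights grows with the circuit. The idea of emulating a network by one node with time-modulated delay loops appears in Stelzer et al.~\cite{Ste}.

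On the tractable side, two loops without a clock were studied by Noual~\cite{Nou}. Mikl\'os and Post~\cite{MP} showed, in the language of subtraction games, that a NOR recurrence with three delays can have superpolynomial period. Our passage to arithmetic progressions is therefore necessary. We also use three standard ideas: dual-rail logic~\cite{Gol77}, following the ends of intervals in planar monotone circuits~\cite{Gol80}, and Poincar\'e's rotation-number argument.

\section{Preliminaries}

We use the model of~\cite{SS}.

\begin{definition}[\textbf{Threshold neural circuits}]
A circuit is a directed graph with an input neuron $I$ of in-degree zero and an output neuron $O$ of out-degree zero. Its edges have integer weights $w_{uv}$, and its neurons have integer threshold potentials $b_v$. At time $0$ the state of $I$ is $1$ and all other states are $0$. For $t\ge0$ we have $I(t+1)=0$ and, for $v\ne I$,
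\[
v(t+1)=\Big[\sum_u w_{uv}\,u(t)\ge b_v\Big].
\]
A neuron in state $1$ is \emph{stimulated}. The \emph{degree} of a neuron is its in-degree plus its out-degree.
\end{definition}

We abbreviate updates by $v\leftarrow f(u_1,\dots,u_r)$. A \emph{relay} is either a copy $v\leftarrow[u\ge1]$ or an inverter $v\leftarrow[-u\ge0]$. Every junction that we construct has the form
\[
u\wedge\neg v_1\wedge\dots\wedge\neg v_r=[u-v_1-\dots-v_r\ge1].
\]

\subsection{The problems}

\begin{problem}[\NCS]
\textbf{INPUT:} A threshold neural circuit.
\textbf{OUTPUT:} YES if $O$ is stimulated at some time, and NO otherwise.
\end{problem}

This problem is in PSPACE, since it suffices to simulate $N$ neurons for $2^N$ steps. Our reduction starts from the following problem.

\begin{problem}[\textsc{Loop-Program}]
\textbf{INPUT:} Initial values of one-bit registers $R_1,\dots,R_n$, and a list of $m$ instructions that is repeated forever. For $1\le j<n$, the instruction $\mathrm{SWAP}_j$ exchanges $R_j$ and $R_{j+1}$; $\mathrm{OR}_j$ sets $R_j:=R_j\vee R_{j+1}$; $\mathrm{AND}_j$ sets $R_j:=R_j\wedge R_{j+1}$; and $\mathrm{TEST}_j$ changes nothing.
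\textbf{OUTPUT:} YES if some $\mathrm{TEST}_j$ is executed while $R_j=1$, and NO otherwise.
\end{problem}

\begin{lemma}
\textsc{Loop-Program} is PSPACE-hard.
\end{lemma}
\begin{proof}
Encode the configurations of a deterministic polynomial-space machine by bit strings, with one bit indicating acceptance. The successor map has a polynomial-size Boolean circuit, constructible in polynomial time. Storing each bit together with its complement turns it into a circuit of two-input AND and OR gates. Give each input and each gate a register, and add a spare last register.

For distinct registers $A,B$, we perform $A:=A\wedge B$ or $A:=A\vee B$ by swapping them into adjacent places and afterwards undoing the swaps. These two operations in succession perform $A:=B$. One pass through the list can therefore evaluate the circuit, copy its outputs to its inputs, and test the acceptance bit.
\end{proof}

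\section{Computational hardness of simulating circuits with few junctions}\label{sec:hard}

We first execute a loop program by a recurrence, and then realize the recurrence by a circuit.

\subsection{The clocked recurrence}

\textbf{Construction.} Let $L=8n+8$. \emph{Position $i$ of row $r$}, where $0\le i<L$ and $r\ge0$, denotes the time $(r-1)L+i$. We declare certain positions \emph{live}. In row $0$ these are $8,16,\dots,8n$.

Each executed instruction takes the next six rows. During an instruction with index $j$, the positions $8j'$ with $1\le j'\le n$ and $j'\notin\{j,j+1\}$ are live in all six rows. The other live positions are $8j+i$, where $i$ runs over the subscripts in the following table. The letters are explained in the proof below.
\[
\begin{array}{c|llll}
\text{row}&\mathrm{SWAP}&\mathrm{OR}&\mathrm{AND}&\mathrm{TEST}\\ \hline
1&u_{-2},\ v_6&u_{-2},\ v_6&u_0,\ v_8&u_{-2},\ v_8\\
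2&u_2,\ v_4&u_2,\ v_4&u_{-2},\ v_6&u_{-2},\ u_2,\ v_8\\
3&v_4,\ u_6&(u\vee v)_2,\ v_4&u_2,\ v_4&u_0,\ v_8\\
4&v_2,\ u_{10}&(u\vee v)_0,\ v_8&(u\wedge v)_2,\ v_4&u_0,\ v_8\\
5,6&v_0,\ u_8&(u\vee v)_0,\ v_8&(u\wedge v)_0,\ v_8&u_0,\ v_8
\end{array}
\]
All live positions lie in $[6,L-6]$. For $t\ge0$, let $M(t)=1$ if $t$ is live and $M(t)=0$ otherwise. Then $M$ has period $6mL$.

For $t<0$, let $x(t)=0$, except that $x(-L+8j)$ is the initial value of $R_j$. For $t\ge0$, let
\begin{equation}\label{eq:rec}
x(t)=M(t)\wedge\neg x(t-L-4)\wedge\neg x(t-L)\wedge\neg x(t-L+2).
\end{equation}

\begin{lemma}\label{lem:rec}
The program is a YES instance if and only if $x(t)=x(t+4)=1$ for some $t$.
\end{lemma}
\begin{proof}
The sequence $x$ vanishes outside the live positions. Say that a live position in row $r$ \emph{carries} the bit $x\oplus(r\bmod2)$. The \emph{parents} of position $i$ are the positions $i-4$, $i$ and $i+2$ of the preceding row. By \eqref{eq:rec}, a live position with one live parent carries the same bit as that parent. A live position with two live parents carries their OR in an odd row, and their AND in an even row.

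Suppose that, just before an instruction with index $j$, each position $8j'$ carries $R_{j'}$. Put $u=R_j$ and $v=R_{j+1}$. Relative to $8j$, the positions in the table lie in $[-2,10]$, and their parents lie in $[-6,12]$. The other registers lie outside $(-8,16)$, and their parents lie outside $(-6,12)$. So the other registers keep their bits and do not affect the table.

Each table entry has exactly one live parent, which bears the same expression, with two exceptions. These are position $2$ in row $3$ of OR and position $2$ in row $4$ of AND, whose live parents are $u_2$ and $v_4$. Hence the table gives the carried bits, and the six rows execute the instruction. By induction, $x$ executes the program.

Two live times differ by $4$ only in row $2$ of a TEST. That row is even, so $x$ equals the tested bit at both times.
\end{proof}

\subsection{The reduction}

The next observation lets us store data in the initial states of relays.

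\begin{observation}\label{obs:flip}
Start a circuit in a state where $I$ is stimulated and every other stimulated neuron is a relay, differs from $O$, and feeds only relays. By exchanging copies and inverters at some relays, we obtain a circuit that produces the same output from the standard initial state.
\end{observation}
\begin{proof}
Let $z_v$ be the given initial state of $v\ne I$, and let $z_I=0$. Replace each signal $v(t)$ by $v(t)\oplus z_v$. A relay $v\leftarrow u\oplus\varepsilon$ becomes $v\leftarrow u\oplus\varepsilon\oplus z_u\oplus z_v$, and no other update changes.
\end{proof}

\begin{theorem}\label{thm:hard}
\NCS{} is PSPACE-hard on each of $\mathcal C(2,4)$, $\mathcal C(3,3)$ and $\mathcal C(4,2)$. This holds for outerplanar circuits with four directed cycles, weights in $\{-1,1\}$ and threshold potentials in $\{0,1\}$, and in the last case with maximum degree $3$.
\end{theorem}
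\begin{proof}
\textbf{Construction.} The \emph{clock} consists of copies $c_i\leftarrow c_{i+1}$, with indices modulo $6mL$. The \emph{delay line} consists of a junction $y_0$ and copies $y_i\leftarrow y_{i-1}$, up to the largest index used below. The \emph{readout} is
\[
e_0\leftarrow y_1,\qquad e_i\leftarrow e_{i-1}\ \ (1\le i\le5),\qquad e'\leftarrow\neg e_0,\qquad O\leftarrow e_5\wedge\neg e'.
\]

\textbf{Stimulation conditions.} The remaining junctions depend on the class:
\begin{align*}
\mathcal C(2,4):\quad&y_0\leftarrow c_1\wedge\neg y_{L+3}\wedge\neg y_{L-1}\wedge\neg y_{L-3};\\
\mathcal C(3,3):\quad&g\leftarrow c_2\wedge\neg y_{L+2},\qquad y_0\leftarrow g\wedge\neg y_{L-1}\wedge\neg y_{L-3};\\
\mathcal C(4,2):\quad&g_1\leftarrow c_3\wedge\neg y_{L+1},\qquad g_2\leftarrow g_1\wedge\neg y_{L-2},\qquad y_0\leftarrow g_2\wedge\neg y_{L-3}.
\end{align*}

\textbf{Initial condition.} Set $c_i(0)=M(i)$, $y_i(0)=x(-i)$ and $I(0)=1$, and set all other states to $0$. Both $x$ and $M$ vanish within distance $5$ of a multiple of $L$. So all junctions and all their in-neighbors start at $0$, and Observation~\ref{obs:flip} converts this initial state to the standard one.

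We analyze the circuit before the conversion. Substitution into the updates shows, by induction on $t$, that $c_i(t)=M(t+i)$, $y_i(t)=x(t-i)$, and
\begin{align*}
g(t)&=M(t+1)\wedge\neg x(t-L-3),\\
g_1(t)&=M(t+2)\wedge\neg x(t-L-2),\\
g_2(t)&=M(t+1)\wedge\neg x(t-L-3)\wedge\neg x(t-L+1).
\end{align*}
Also $e_0(t)=x(t-2)$. Thus $O(t+1)=0$ for $t<5$, and $O(t+1)=x(t-7)\wedge x(t-3)$ for $t\ge5$. Row $0$ has no two live positions at distance $4$, so Lemma~\ref{lem:rec} shows that the reduction is correct. It takes polynomial time.

The directed cycles are the clock and the three loops through $y_0$. Apart from bridges and the isolated neuron $I$, the blocks of the underlying undirected graph are the clock cycle, the readout cycle, and the longest loop with two non-crossing chords. Hence the graph is outerplanar. In the last construction, every junction has out-degree at most $1$ and every relay has out-degree at most $2$, so the maximum degree is $3$.
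\end{proof}

\begin{remark}\label{rem:hard}
One more input to a junction ensures that $O$ is never stimulated when $I$ is held at $0$. Give the program a new first register $R_1$, initially $0$. Let it test the conjunction of $R_1$ with the acceptance bit, computed in a scratch register, and begin its list with two copies of $\mathrm{SWAP}_2$. No test succeeds. Forcing $x(8)=0$, however, makes position $8$ of row $1$ carry $1$, and so switches $R_1$ on.

To force this value, add a path of copies $I\to I_1\to I_2\to\cdots$, so that $I_i$ is stimulated only at time $i$. In the first construction, add the conjunct $\neg I_7$ to $y_0$, raising its in-degree to $5$. In the third, replace the input $c_3$ of $g_1$ by a fifth junction $g_0\leftarrow c_4\wedge\neg I_4$.
\end{remark}

\section{Efficient simulation of the smaller circuits}\label{sec:easy}

\begin{theorem}\label{thm:easy}
In $\mathcal C(2,3)$, and in $\mathcal C(1,d)$ for each fixed $d$, a circuit with $N$ neurons that stimulates its output does so within $N^{O(1)}$ steps. Hence \NCS{} is in P on these classes.
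\end{theorem}

In this section, a quantity is \emph{small} if it is bounded by a polynomial in $N$ that is independent of the circuit. All delays are positive and at most $N$.

\begin{definition}[\textbf{Tame sequences}]
A binary sequence $x$ is \emph{tame} if there are small positive integers $g,T$ with the following property. For each residue class $C$ modulo $g$, some small positive multiple $Q$ of $g$ satisfies $x(t+Q)=x(t)$ for all $t\in C$ with $t\ge T$.
\end{definition}

Different classes may have different periods. This will be harmless, because the output reads only a bounded number of classes at a time.

\subsection{Two loops and a clock}

\begin{lemma}\label{lem:two}
Suppose that $x(t)=F_t(x(t-a),x(t-b))$ for $t\ge0$, where $F_{t+p}=F_t$ for a small $p\ge1$. Suppose also that there are bits $\alpha,\beta$ such that $F_t(u\oplus\alpha,v\oplus\beta)$ is nondecreasing in $u,v$ for every $t$. Then $x$ is tame.
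\end{lemma}
\begin{proof}
\textbf{Making the updates monotone.} Put $c=\max(a,b)$. In $\mathbb Z\times\mathbb Z_2$, let $A=(a,\alpha)$ and $B=(b,\beta)$. For a point $z=(t,\kappa)$, whose \emph{time} is $t$, let $X(z)=x(t)\oplus\kappa$. Then
\[
X(z)=G_z\big(X(z-A),X(z-B)\big),\qquad G_z(u,v)=\kappa\oplus F_t(u\oplus\kappa\oplus\alpha,\ v\oplus\kappa\oplus\beta),
\]
and each $G_z$ is nondecreasing. We show that along each line $z_0+\mathbb ZA$, from a small time on, $X$ has a small period divisible by $2p$. This gives tameness with $g=a$.

\textbf{Removing constant updates.} Let $X^0$ and $X^1$ be the solutions that equal $0$ and $1$, respectively, at all times in $[-c,0)$. Then $X^0\le X\le X^1$. The $2c$ bits of $X^0$ at times in $[np-c,np)$ are nondecreasing in $n$, and stay fixed once they repeat. So they stabilize by $n=2c$. The dual statement holds for $X^1$. Thus both solutions have period $p$ from a small time on.

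After that time, call $z$ \emph{frozen} if $X^0(z)=X^1(z)$. The frozen points and the values of $X$ on them are $p$-periodic. At an unfrozen $z$, substitute the values of frozen arguments into $G_z$. The resulting function maps $(0,0)$ to $0$ and $(1,1)$ to $1$. At a frozen $z$, replace $G_z$ by the first projection. These changes are $p$-periodic and do not alter the solution at unfrozen points. Restarting time, we may assume that $G_z(u,u)=u$ for all $z$ and $u$.

\textbf{Walls.} Let $D(z)=X(z-A)-X(z-B)$, and call $z$ a \emph{wall of sign $\sigma$} if $D(z)=\sigma\in\{-1,1\}$. Define $S_\sigma(z)=z+A$ if $G_z(u,v)=u$ for the bits with $u-v=\sigma$, and $S_\sigma(z)=z+B$ otherwise. The \emph{successor} of a wall $z$ of sign $\sigma$ is $S_\sigma(z)$. At times at least $c$,
\[
D(z)=\big(X(z-A)-X(z-A-B)\big)+\big(X(z-A-B)-X(z-B)\big).
\]
The first term is $D(z-A)$ if $z-A$ is a wall with successor $z$, and is zero otherwise. The second term has the same description with $z-B$. So no walls are created. A wall of sign $\sigma$ follows its $S_\sigma$-orbit until it meets a wall of the opposite sign, and then both disappear.

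\textbf{The orbits.} Fix $\sigma$ and $z_0$, and let $q=2p$. Write the points of an orbit in the coset $z_0+\mathbb ZA+\mathbb ZB$ as $z_0+iA+jB$, where each step increments $i$ or $j$. The choice is $q$-periodic in $i$ and in $j$. The step from level $i+j=n$ to level $n+1$ sends $i$ to $i$ or $i+1$. It is therefore a nondecreasing map of $\mathbb Z$ that commutes with adding $q$. Let $\Phi$ be the composition of these maps for $n=0,\dots,q-1$.

By the pigeonhole principle, $\Phi^\ell(i_0)=i_0+hq$ for some $i_0$, some $1\le\ell\le q$ and some $0\le h\le\ell$. The map $\Phi^\ell-hq$ is nondecreasing and fixes every point of $i_0+q\mathbb Z$. Each of its orbits is monotone and confined to an interval of length $q$, so is constant after $q$ iterations. Consequently, after a small number of steps, every $S_\sigma$-orbit in the coset repeats under the same translation
\[
hqA+(\ell-h)qB=(Q_\sigma,0),
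\]
where $Q_\sigma$ is a small positive multiple of $q$.

Let $Q=Q_1Q_{-1}$. Every wall descends from a wall of time less than $c$, and from a small time on the orbits of those in our coset are all $Q$-periodic. Two such orbits that meet at all therefore first meet at a small time. After that no wall disappears, so $D$ is $Q$-periodic on the coset.

Finally, $X(z)-X(z-A)$ is determined by $G_z$ and $D(z)$. It therefore has period $Q$ along $z_0+\mathbb ZA$. Its sum over a period is zero because $X$ is bounded, so $X$ has that period too.
\end{proof}

\subsection{Three loops}

\begin{lemma}\label{lem:three}
Suppose that $x(t)=F(x(t-a_1),x(t-a_2),x(t-a_3))$ for $t\ge0$, where $F$ is nondecreasing or nonincreasing in each variable. Then $x$ is tame.
\end{lemma}

We say that a statement holds \emph{almost always} if it fails at only a small number of times $t\ge0$. Write $\Delta_Qy(t)=y(t)-y(t-Q)$, and call $y$ \emph{nearly periodic} if $\Delta_Qy=0$ almost always for some small $Q\ge1$. Let $P=\{t\ge0:x(t)=1\}$ and $g=\gcd(a_1,a_2,a_3)$.

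\begin{observation}\label{obs:tools}
The following hold for integer sequences with small entries.
\begin{enumerate}
\item[(a)] If $y\le y'$ almost always and the partial sums of $y'-y$ are small, then $y=y'$ almost always.
\item[(b)] If $y$ is binary and $\Delta_\lambda y$ is nearly periodic for a small $\lambda\ge1$, then $y$ is nearly periodic.
\item[(c)] An injection from almost all of $P$ into $P$ that moves points by a small distance misses only a small number of points of $P$.
\item[(d)] Let $Q$ be a positive multiple of $g$. If $x(t+Q)=x(t)$ for all $t$ of a class modulo $g$ in a window of $\max_i a_i$ consecutive nonnegative times, then this holds for all later $t$ of that class. In particular, if $x$ is nearly periodic then it is tame.
\end{enumerate}
\end{observation}
\begin{proof}
In (a), the negative terms of $y'-y$ have small total size, and hence so do the positive terms. In (b), $\Delta_Q^2y=0$ almost always for a small common multiple $Q$ of $\lambda$ and the given period. For bits, $y(t)+y(t-2Q)=2y(t-Q)$ forces equality of all three. For (c), count the points of $P\cap[0,T]$ and their images. Part (d) follows by induction from the recurrence, and a nearly periodic sequence has a window without exceptions at a small time.
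\end{proof}

We now prove Lemma~\ref{lem:three}. If $F$ ignores a variable, Lemma~\ref{lem:two} applies. Otherwise, $F$ is a monotone function of three literals, and is a majority, a conjunction, a function $u\wedge(v\vee w)$, or the dual of one of the last two. Complementing $x$ removes the duals. If an unnegated variable is a conjunct of $F$, then $x(t)\le x(t-a_i)$ for some $i$, and parts (a) and (d) finish the proof. The next three claims cover the remaining functions.

\begin{claim}
If $x(t)$ is the majority of $\ell_i(t)=x(t-a_i)\oplus\varepsilon_i$ for $i=1,2,3$, then $x$ is nearly periodic.
\end{claim}
\begin{proof}
Let $\phi_i(t)=x(t)\oplus\ell_i(t)$. At most one of these three bits is $1$. So, for $i\ne j$,
\[
\phi_i(t)+\phi_j(t)=\ell_i(t)\oplus\ell_j(t)=\phi_i(t-a_j)\oplus\phi_j(t-a_i)\le\phi_i(t-a_j)+\phi_j(t-a_i).
\]
By (a), $\Delta_{a_j}\phi_i=-\Delta_{a_i}\phi_j$ almost always. Hence, almost always,
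\[
\Delta_{a_2}\Delta_{a_3}\phi_1=-\Delta_{a_1}\Delta_{a_3}\phi_2=\Delta_{a_1}\Delta_{a_2}\phi_3=-\Delta_{a_2}\Delta_{a_3}\phi_1,
\]
and this expression vanishes. By (b), $\phi_1$ is nearly periodic, say with period $Q$. The bit $x(t)\oplus x(t-2Qa_1)$ is the parity of the terms $\phi_1(t-ia_1)$ for $0\le i<2Q$. These almost always cancel in pairs.
\end{proof}

\begin{claim}
If $x(t)=\neg x(t-a)\wedge(\ell_1(t)\vee\ell_2(t))$, where $\ell_i(t)=x(t-a_i)\oplus\varepsilon_i$ and $a=a_3$, then $x$ is nearly periodic.
\end{claim}
\begin{proof}
All statements in this proof are meant almost always. No two points of $P$ differ by $a$. Put $\lambda_i=a_i+\varepsilon_ia$. For either value of $\varepsilon_i$, it follows that
\[
t-\lambda_i\in P\ \Rightarrow\ \ell_i(t)=1,\qquad\qquad t-\lambda_i+a\in P\ \Rightarrow\ \ell_i(t)=0.
\]
By the first implication, for $p\in P$ exactly one of $p+\lambda_i$ and $p+\lambda_i-a$ lies in $P$. Sending $p$ to that point is injective. By (c), this map has an inverse on almost all of $P$, namely
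\[
g_i(q)=q-\lambda_i+a\,\eta_i(q),\qquad\text{where }\eta_i(t)=x(t)\,x(t-\lambda_i+a).
\]
The second implication gives $\eta_1\eta_2=0$. A point $t-\lambda_i$ of $P$ is either $g_i(t)$ or $g_i(t-a)$. Hence $x(t-\lambda_i)=x(t)-\eta_i(t)+\eta_i(t-a)$, that is,
\begin{equation}\label{eq:eta}
\Delta_{\lambda_i}x=\Delta_a\eta_i.
\end{equation}

For $q\in P$, the points $g_1g_2q$ and $g_2g_1q$ cannot differ by exactly $a$. So the two sides of
\begin{equation}\label{eq:swap}
\eta_1(q)+\eta_2(q)=\eta_1(g_2q)+\eta_2(g_1q)
\end{equation}
have the same parity. The left side is at most $1$, and so is at most the right side. Each $g_i$ is a bijection apart from a small set and has small displacement, so the partial sums of the two sides differ by a small amount. Thus (a) proves \eqref{eq:swap}.

Let $S_1(q)=\eta_1(q)\eta_2(g_1q)$ and $S_2(q)=\eta_2(q)\eta_1(g_2q)$ on $P$, and let both vanish elsewhere. By \eqref{eq:swap}, $\eta_1(g_2q)=1$ in exactly two situations. Either $\eta_1(q)=1$ and $S_1(q)=0$, in which case $g_2q=q-\lambda_2$; or $S_2(q)=1$, in which case $g_2q=q-\lambda_2+a$. This and its symmetric version give
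\begin{equation}\label{eq:S}
\Delta_{\lambda_2}\eta_1(t)=S_1(t)-S_2(t-a),\qquad \Delta_{\lambda_1}\eta_2(t)=S_2(t)-S_1(t-a).
\end{equation}
By \eqref{eq:eta}, applying $\Delta_a$ to either left side gives $\Delta_{\lambda_1}\Delta_{\lambda_2}x$. Subtracting, we obtain $\Delta_{2a}(S_1-S_2)=0$. Since $S_1S_2=0$, both $S_1$ and $S_2$ are nearly periodic. Now (b) and \eqref{eq:S} show that $\eta_1$ is nearly periodic, and (b) and \eqref{eq:eta} show the same for $x$.
\end{proof}

\begin{claim}
If $x(t)=\neg x(t-a_1)\wedge\neg x(t-a_2)\wedge\neg x(t-a_3)$, then $x$ is tame.
\end{claim}
\begin{proof}
Let $s=a_1+a_2+a_3$. Call two times \emph{adjacent} if they differ by some $a_i$. No two points of $P$ are adjacent. If $p\in P$, $p\ge s$ and $\{i,j,k\}=\{1,2,3\}$, then the recurrence at $t=p+a_i+a_j$ reads $x(t)=\neg x(t-a_k)$. So there is a unique bit $\delta_k(p)$ for which
\[
f_k(p)=p+a_i+a_j-\delta_k(p)\,a_k
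\]
lies in $P$. Each $f_k$ moves points by less than $s$. It is injective, since two distinct points with the same image would be adjacent.

By (c), there is an interval $J$ of any prescribed small length, starting at a small time, in which every point of $P$ has a preimage under each $f_k$. We work inside $J$, away from its ends. All margins and counts below are bounded by polynomials in $s$ that do not depend on $|J|$, so we can choose $J$ long enough in advance.

\textbf{Defects.} Call $p\in P$ an \emph{$\{i,j\}$-defect}, for $i\ne j$, if $\delta_i(f_jp)\ne\delta_i(p)$ or $\delta_j(f_ip)\ne\delta_j(p)$. We first show that
\begin{equation}\label{eq:defect}
\text{if $p$ is a $\{1,2\}$-defect, then so is $p-a_1-a_2$.}
\end{equation}
Write $(i,j,k)$ for the time $p+ia_1+ja_2+ka_3$, and $\delta_i$ for $\delta_i(p)$. If only one of the two inequalities held, then $f_1f_2p$ and $f_2f_1p$ would be adjacent. So both hold, and $P$ contains
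\[
f_1p=(-\delta_1,1,1),\qquad f_2p=(1,-\delta_2,1),\qquad f_1f_2p=(\delta_1,1-\delta_2,2).
\]
If $\delta_1=\delta_2=0$, the first and third points are adjacent. If $\delta_1=\delta_2=1$, the $f_2$-preimage of $(1,0,2)$ is $(0,0,1)$ or $(0,1,1)$, and these are adjacent to $p$ and $f_1p$ respectively. By symmetry we may therefore take $\delta_1=0$ and $\delta_2=1$.

The $f_2$-preimage of $(0,0,2)$ is then $(-1,0,1)$, because $(-1,1,1)$ is adjacent to $f_1p$. The $f_1$-preimage of $(-1,0,1)$ is $p'=(-1,-1,0)$, because $(0,-1,0)$ is adjacent to $p$. Thus $\delta_2(f_1p')=0$. But $\delta_2(p')=1$, because $(0,-1,1)$ is adjacent to $f_2p$. This proves \eqref{eq:defect}.

Fix a class $C$ modulo $g$. In each of the following two cases we find a window to which (d) applies.

\textbf{Case 1: $C$ has no defect in the second half of $J$.} On this part of $P\cap C$, the maps $f_k$ commute, and $f_j$ preserves $\delta_i$ for $i\ne j$. Every time lies in $P$ or is adjacent to a point of $P$, so we can pick $p_0\in P\cap C$ near the middle of this half. All points used in this case lie within $O(s^2)$ of $p_0$.

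Label the delays so that $a_3$ is largest. Then $f_1$ and $f_2$ move points strictly forward. The $(2s+1)^2$ points $f_1^if_2^jp_0$ with $0\le i,j\le2s$ lie in $[p_0,p_0+4s^2]$, so two coincide. Cancelling common factors gives $1\le i,j\le2s$ and $0<Q\le2s^2$ such that $p_0$ belongs to
\[
R=\{p\in P\cap C: f_1^ip=f_2^jp=p+Q\}.
\]
The displacement of $f_1^i$ is preserved by $f_2$ and $f_3$, and that of $f_2^j$ is preserved by $f_1$. Together with commutation, this shows that $R$ is invariant under each $f_k$ and its inverse.

Let $\widehat R=R\cup\bigcup_k(R+a_k)$. We show that $\widehat R$ is closed under adding any $a_k$. Let $p\in R$. The sum of $p$ and the two delays other than $a_k$ is $f_kp$ or $f_kp+a_k$, so it lies in $\widehat R$. It remains to treat $p+2a_1$; the argument for $p+2a_2$ and $p+2a_3$ is identical. If $\delta_2(p)=\delta_3(p)=1$, then $p+2a_1=f_2f_3p\in R$. Otherwise, say $\delta_2(p)=0$. Then $r=f_1^{-1}f_2p\in R$ equals $p+2a_1-a_2$ or $p+a_1-a_2$. So $p+2a_1$ is $r+a_2$ or $r+a_1+a_2$, and lies in $\widehat R$.

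Every multiple of $g$ that is at least $s^2$ is a nonnegative integer combination of the delays. Hence $\widehat R$ contains $C\cap[p_0+s^2,p_0+s^2+s]$. On $R$ we have $x(t)=x(t+Q)=1$, and on $R+a_k$ we have $x(t)=x(t+Q)=0$. So (d) applies.

\textbf{Case 2: $C$ has a defect in the second half of $J$.} Relabel so that it is a $\{1,2\}$-defect. Put $w=a_1+a_2$ and $h=\gcd(w,a_3)$. A \emph{path} is a finite segment of an $f_3$-orbit. Its steps have size $w$ or $w-a_3$, and we call the latter \emph{drops}. A path stays in one class modulo $h$. A \emph{$K$-barrier over $[U,V]$} is a path with at most $K$ drops that starts at or before $U$ and ends at or after $V$. By \eqref{eq:defect}, $C$ contains a $0$-barrier over the first half of $J$, up to a margin. We spread this barrier to the other classes.

Suppose that a class $E$ modulo $h$ contains a $K$-barrier over $[U,V]$. Put $K'=K+3s^2$ and $m=(K'+2)s$. We claim that
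\begin{equation}\label{eq:barrier}
\text{every path in $E\cup(E+a_2)$ contained in $[U+m,V-m]$ has at most $K'$ drops.}
\end{equation}
Otherwise, take such a path $q_0,\dots,q_\ell$ with exactly $K'+1$ drops. Consider the $a_3$ points of the barrier just before it first exceeds $q_0-s$. They exist because $q_0\ge U+m$, and they lie in $[q_0-3s^2,q_0-s]$. Successive points differ by $w$ modulo $a_3$, so they represent all residues modulo $a_3$ within $E$. One of them, $p$, therefore satisfies
\[
q_0-p=e+ja_3,\qquad e\in\{a_2,a_3\},\quad 1\le j\le3s^2.
\]
The barrier continues for at least $\ell$ steps after $p$, since
$\ell w=q_\ell-q_0+(K'+1)a_3<V-p$.
Advance both paths together. Each step changes $j$ by at most one, and $j$ never becomes zero, since no two points of $P$ are adjacent. Yet after $\ell$ steps its value is at most $3s^2+K-(K'+1)<0$. This contradiction proves \eqref{eq:barrier}.

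We now obtain a new barrier in one of two ways.
\begin{itemize}
\item Suppose that $P\cap(E+a_2)$ meets $[U+2m,V-2m]$. Extend the orbit of such a point in both directions until it leaves $[U+m,V-m]$. By \eqref{eq:barrier} it does leave, and its drops set it back by less than $m$ in either direction. So it is a $(K'+2)$-barrier over $[U+m,V-m]$ in $E+a_2$.
\item Otherwise, $\delta_1(p)=1$ for all $p\in P\cap E\cap[U+2m,V-2m-s]$, because $p+a_2+a_3\in E+a_2$. On this set $f_1$ is translation by $a_2+a_3-a_1$, which is congruent to $2a_2$ modulo $h$. A translate of a path that lies in $P$ is again a path. So a segment of the old barrier gives a $K$-barrier over $[U+3m,V-3m]$ in $E+2a_2$.
\end{itemize}

Since $\gcd(h,a_2)=g$, the classes $E+ia_2$ cover $C$. After at most $h$ repetitions, \eqref{eq:barrier} has been applied to all of them. Each repetition increases $K$ by at most $3s^2+2$, so the total margin is small. In the remaining interval $J'$, every path in $C$ has a small number of drops.

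In particular, $f_3$ has no cycle in $C\cap J'$, so $P\cap C\cap J'$ splits into maximal paths. Since preimages exist, each of them starts within $s$ of an end of $J'$. There are thus $O(s)$ of them, and only a small number of points of $P\cap C\cap J'$ have $\delta_3=1$. Choose a window of length $2s$ containing no such point. For $t\in C$ in its first half, $t\in P$ implies $t+w\in P$. Conversely, if $t+w\in P$, then its $f_3$-preimage cannot be $t+a_3$, so it is $t$. Hence (d) applies with $Q=w$.
\end{proof}

This completes the proof of Lemma~\ref{lem:three}.

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Starting at a neuron $u$, follow incoming edges backwards until reaching a junction, a neuron without inputs, or a junction-free cycle. If we reach a junction $v$ after $i\ge0$ edges, then $u(t)$ is a fixed unary function of $v(t-i)$ for $t\ge i$. In the other two cases, $u$ has period at most $2N$ from time $N$ on; we call such a signal \emph{external}.

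Apply this to $O$. If $O$ is external or its unary function is constant, the conclusion is immediate. If the function is negation, then $O(i)=\neg v(0)=1$. So we may assume that $O$ is a delayed copy of a junction $v$, and we must bound the first time at which $v$ is stimulated. That time does not change if all updates read $0$ in place of $v$, so we make this replacement. Signals traced back to $v$ now count as external.

Suppose that there is a second junction, and let $x$ be its state sequence. From time $N+1$ on, each of its at most three inputs is external or is a unary function of a delayed value of $x$. A threshold function is monotone in each input, in a direction fixed by the sign of its weight. If at most two inputs come from $x$, then Lemma~\ref{lem:two} applies, with dummy arguments if necessary and with $p$ the product of the external periods. If all three come from $x$, then Lemma~\ref{lem:three} applies. So $x$ is tame, with some small modulus $g$. If there is no second junction, put $g=1$.

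The neuron $v$ has a bounded number of inputs. On each class modulo $g$, each input has a small period from a small time on. The product of these periods is small and is a period of $v$ on that class. So if $v$ is ever stimulated, it is stimulated at a small time. The algorithm simulates the circuit for this many steps, plus $N$.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:easy} prove Theorem~\ref{thm:main}. They also prove Theorem~\ref{thm:degree}. Indeed, at maximum degree $2$ a junction has no outgoing edge, so all junctions other than $O$ can be deleted.

\begin{remark}\label{rem:easy}
Theorem~\ref{thm:easy} also holds for those circuits in $\mathcal C(2,4)$ whose output is never stimulated when $I$ is held at $0$. If an input of the second junction traces back to $I$, that input is constant after time $N$. At most three inputs remain, and the proof above applies. Otherwise, the updates of $v$ after time $N+1$ do not depend on $I$, so $v$ is stimulated by that time or never.
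\end{remark}

\section{Corollaries of the hardness of \NCS}\label{sec:cor}

We recall the definitions used in~\cite{Ram,SS}. A set of neurons containing $I$ and $O$ is a \emph{degenerate circuit} if holding all other neurons at $0$ does not change whether $O$ is ever stimulated. A neuron other than $I,O$ forms a \emph{$1$-vital set} if it belongs to every degenerate circuit.

\begin{proposition}
On each of the three classes of Theorem~\ref{thm:hard}, with all the restrictions stated there, the following tasks are PSPACE-hard for circuits with $N$ neurons:
\begin{enumerate}
\item deciding whether there is a degenerate circuit of size $2$, and finding a minimal or minimum degenerate circuit;
\item deciding whether there is a $1$-vital set;
\item for any fixed $0<\varepsilon<1$, finding a degenerate circuit whose size is within a factor $(N-N^\varepsilon)/2$ of the minimum.
\end{enumerate}
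\end{proposition}
\begin{proof}
We add padding to the argument of~\cite{SS}. Take a circuit from Theorem~\ref{thm:hard} with $N_0$ neurons. Attach a path of $K=N_0^{\lceil1/\varepsilon\rceil}$ copies to its output, and make the last copy the new output. This preserves all the restrictions, and $N=N_0+K$ satisfies $N_0\le N^\varepsilon$.

For a NO instance, $\{I,O\}$ is degenerate. It is then the only minimal degenerate circuit, there is no $1$-vital set, and an approximate solution has size at most $N-N^\varepsilon$. For a YES instance, every degenerate circuit contains $I$ and the whole path. Its size exceeds $K\ge N-N^\varepsilon$, and the first neuron of the path forms a $1$-vital set. Each task therefore distinguishes the two cases.
\end{proof}

The approximation factor proved hard in~\cite{SS} was $c\log N$. The factor above is asymptotically the largest possible, since the whole circuit is always within a factor $N/2$ of the minimum.

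\end{document}
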